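\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\ad}{ad}

\title{Active influence through a single tie:\\ structural balance dynamics on incomplete networks\\ with non-mutual friendliness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous model $\dot X=X^2$ of structural balance, Summers and Shames showed that an agent who is tied to everyone can decide which two factions form. We study the same dynamics on an incomplete connected network, with friendliness levels that need not be mutual. The agent may perturb its self-confidence and the two levels of one tie, finitely many times and by amounts of any size. Suppose that the network has no \emph{clones}, which are groups of agents that look identical from the neighborhood of some tie. We prove that the agent can take almost any state exactly to almost any other, in arbitrarily short time, if and only if all ties are joined by chains of triangles. The same condition decides whether it can impose any two factions from almost every mutual state. When the ties of each agent adapt at distinct rates, the criterion holds for every connected graph on three or more agents, and the agent needs to change only two of its own opinions. In the random graph $G(n,p)$ with $p\le 1/2$, such control has a sharp threshold at $p=\sqrt{3\log n/(2n)}$. For some rates the criterion fails if the perturbations must be mutual.
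\end{abstract}

\section{Introduction}
A basic question about a large network is how much of it can be steered from one place. For linear dynamics, structural control theory answers this in terms of the graph \cite{lin}. Much less is known when the dynamics are nonlinear and the state sits on the links. Models of friendship and hostility in social networks are of this kind.

The theory of structural balance goes back to Heider \cite{heider} and to Cartwright and Harary \cite{ch}. It holds that tension within triangles of relationships drives a group toward at most two factions. Ku{\l}akowski et al.\ \cite{kgg} expressed this as a differential equation. Marvel et al.\ \cite{marvel} proved that the version $\dot X=X^2$ typically produces balance from a large random symmetric initial state. Traag et al.\ \cite{traag} showed that without symmetry it generically does not.

Summers and Shames \cite{ss} introduced active influence into this model. They proved that on a complete graph any agent can select the factions by one perturbation of its $n$ friendliness levels. Their agent acts directly on every other agent, and they left incomplete graphs and non-mutual friendliness for future work. Shames et al.\ \cite{ssc} went on to consider groups of influencers. Wongkaew et al.\ \cite{wong} studied local controllability and optimal control of a Heider model with a leader. We know of no earlier criterion for when an agent can dictate the relationships among people it has never met.

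General results on polynomial systems do not supply one. The global criteria in \cite{jk,chen,pickard} concern odd degree; for even degree, \cite{pickard} obtains only accessibility. The method of Agrachev and Sarychev \cite{as} for quadratic systems generates new constant control directions from old ones. In our problem those directions never leave the circle formed by the agent and its contacts.

In this paper we give a necessary and sufficient criterion for networks without clones. One agent acting on one tie can prescribe the exact value of every friendliness level, for initial and final states outside an explicit null set, precisely when chains of triangles join that tie to all the others. The time allowed may be arbitrarily short and the network arbitrarily large. The hypothesis holds for every graph when the rates of adaptation are generic. With the equal rates of \cite{ss}, it holds for triangular lattices and for random graphs down to the threshold at which control becomes impossible. The agent is assumed to know the state, and we bound neither the number nor the size of its perturbations. The initial and final states may be mutual, but the states in between need not be.

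The proof uses the Lie saturation method of Jurdjevic and Kupka \cite{jk,jur}. It also refines sets of jointly controlled neighbors until they are singletons, as Cuneo and Eckmann \cite{ce} did to verify the bracket condition for networks of oscillators. The new step is the construction of cubic vector fields that tell such neighbors apart and that can be followed in both directions in negligible time, although the drift has even degree.

Section 2 sets up the model. Section 3 contains the main results and their limits. Section 4 applies them to lattices and random networks, and Section 5 concludes.

\section{A Continuous Dynamical Model on Incomplete Networks}
Let $G$ be a connected graph on $n\ge3$ agents. We call its edges \emph{ties} and its triangles \emph{triads}, and we write $N(i)$ for the set of \emph{acquaintances} (neighbors) of $i$. A tie $ij$ carries two friendliness levels: the opinion $x_{ij}$ that $i$ has of $j$, and the opinion $x_{ji}$. The entry $x_{ii}$ is the self-confidence of $i$. All other entries are zero. These matrices $X$ form the state space $\cM$, and the symmetric ones are called \emph{mutual}.

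Fix rates $r_{ij}=r_{ji}$, with $r_{ij}>0$ if $i=j$ or $ij$ is a tie, and $r_{ij}=0$ otherwise. The dynamics are
\begin{equation}\label{dyn}
\dot x_{ij}=r_{ij}\sum_k x_{ik}x_{kj}.
\end{equation}
By \emph{equal rates} we mean that all positive rates are $1$. In that case \eqref{dyn} is $\dot X=X^2$ restricted to $G$. Transposition preserves \eqref{dyn}, so mutual states stay mutual when nobody intervenes.

Given $v^*\in\{-1,1\}^n$, a state \emph{has factions} $v^*$ if $v_i^*v_j^*x_{ij}>0$ in both directions of every tie. Such a state is structurally balanced. On the complete graph with equal rates, the leading eigenvector of a typical mutual state predicts the factions \cite{marvel}. This is the basis of the result that we extend.

\begin{theorem}[\cite{ss}]
For every symmetric $X_0\in\mathbf R^{n\times n}$ and every $v^*$, there is a symmetric $\Delta X_0$, supported on the first row and column, such that $X_0+\Delta X_0$ has a leading eigenvector with sign pattern $v^*$.
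\end{theorem}

The explicit solution behind this prediction is not available on an incomplete graph. However, factions still persist once they have formed. Call a set of ties \emph{closed} if it contains all three ties of a triad whenever it contains one.

\begin{lemma}\label{signs}
Let $\mathcal E$ be a closed set of ties, and suppose that $v_i^*v_j^*x_{ij}>0$ in both directions of each tie in $\mathcal E$. These inequalities persist for as long as the solution exists, whatever is done to the other entries.
\end{lemma}
\begin{proof}
Put $y_{ij}=v_i^*v_j^*x_{ij}$. For $ij\in\mathcal E$,
\[
\dot y_{ij}=r_{ij}(x_{ii}+x_{jj})y_{ij}+r_{ij}\sum_{k\ne i,j}y_{ik}y_{kj}.
\]
Each nonzero term of the sum comes from a triad whose ties are in $\mathcal E$. So up to the first time at which one of the inequalities fails, $\dot y_{ij}\ge r_{ij}(x_{ii}+x_{jj})y_{ij}$. By Gronwall's inequality there is no such time.
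\end{proof}

\section{Active Influence on Incomplete Networks}
The active agent is agent $1$. It has a nonempty set $C\subseteq N(1)$ of \emph{contacts}, which may be a single acquaintance, and we put $S=C\cup\{1\}$. A \emph{perturbation} instantaneously adds arbitrary real numbers to $x_{11}$ and to $x_{1c},x_{c1}$ for $c\in C$. A \emph{strategy} is a finite sequence of perturbations and waiting periods. During a waiting period the state follows \eqref{dyn} and must not blow up. The \emph{duration} of a strategy is its total waiting time. The \emph{reach} of the agent is the smallest closed set that contains the ties $1c$, $c\in C$.

\subsection{Main Result: Influence Travels Along Triads}
Agents who occupy interchangeable positions can obstruct control, so we single them out.

\begin{definition}
Let $ab$ be a tie and $K\subseteq N(a)\cap N(b)$. The set $K$ is \emph{uniform} if $r_{aj}$ and $r_{bj}$ do not depend on $j\in K$. It is a \emph{set of clones} at $ab$ if $|K|\ge2$ and, for every agent $i\in\bigl(N(a)\cup N(b)\bigr)\setminus K$, the rate $r_{ij}$ does not depend on $j\in K$.
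\end{definition}

With equal rates, the last condition says that everyone outside $K$ who knows $a$ or $b$ knows either all of $K$ or none of it. For a uniform set $K$ at $ab$ and $j\in K$, define the polynomial
\begin{equation}\label{gamma}
\gamma_j=\sum_{i\notin K\cup\{a,b\}}r_{ij}\,(x_{ai}x_{ia}+x_{bi}x_{ib}).
\end{equation}
The sets of clones are exactly the uniform sets with at least two members on which all the $\gamma_j$ are the same polynomial.

Let $\Omega\subset\cM$ consist of the states that satisfy two conditions. First, both levels of every tie are nonzero. Second, for every tie and every uniform set at it, $\gamma_j(X)\ne\gamma_l(X)$ whenever $\gamma_j$ and $\gamma_l$ are different polynomials. This removes the zero sets of finitely many polynomials, none of which vanishes identically on mutual states. So $\Omega$ is open, and it contains almost every state and also almost every mutual state.

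\begin{theorem}\label{main}
Suppose that there are no clones, or more generally that every set of clones at a tie $ab$ has a member $j$ with $a,b,j\in S$. Then the following are equivalent.
\begin{itemize}
\item[(a)] Every tie is in the reach of agent $1$.
\item[(b)] For all $X_0,X_1\in\Omega$ and all $T>0$, some strategy of duration at most $T$ takes $X_0$ exactly to $X_1$.
\item[(c)] For almost every mutual state $X_0$ and every $v^*\in\{-1,1\}^n$, some strategy takes $X_0$ to a mutual state with factions $v^*$.
\end{itemize}
The implications $(b)\Rightarrow(c)\Rightarrow(a)$ hold without any hypothesis on clones.
\end{theorem}

By Lemma \ref{signs}, the factions in (c) then last with no further intervention. The proof of the theorem rests on two lemmas. The first reduces steering to a calculation with vector fields, and the second carries out that calculation.

Write $\partial_{ij}=\partial/\partial x_{ij}$, and let
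\[
F=\sum_{i,j,k}r_{ij}\,x_{ik}x_{kj}\,\partial_{ij}
\]
be the vector field of \eqref{dyn}. We regard vector fields as derivations, with $(\ad V)W=[V,W]=VW-WV$, and we write $\exp(tV)$ for the flow of $V$. Call a set $\cL$ of polynomial vector fields on $\cM$ \emph{saturated} if it has the following properties.
\begin{itemize}
\item[(L1)] $\cL$ is closed under sums, brackets and multiplication by polynomials.
\item[(L2)] If $V$ is a polynomial field, $g$ is a polynomial with no zero in $\Omega$, $Vg=0$ and $gV\in\cL$, then $V\in\cL$.
\item[(L3)] If $V\in\cL$ has degree at most one, $\tilde F-F\in\cL$ and $[V,[V,\tilde F]]=0$, then $[V,\tilde F]\in\cL$.
\end{itemize}

\begin{lemma}\label{steer}
Let $I$ be the set of entries that may be perturbed. Suppose that every saturated set containing $\partial_e$ for all $e\in I$ contains all the coordinate fields of $\cM$. Then statement (b) of Theorem \ref{main} holds for perturbations of these entries.
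\end{lemma}

\begin{proof}
\emph{Step 1: approximate steering from almost every state.}
Let $\cA_T(X)$ be the set of states reached from $X$ by strategies of duration at most $T$, and put
\[
\tau(X,Y)=\inf\{T>0:\ Y\in\overline{\cA_T(X)}\}.
\]
A fixed strategy acts continuously on an open set of states, so $\tau$ satisfies the triangle inequality. It is also lower semicontinuous in $Y$. Define the \emph{cost} $\kappa(V)\in[0,\infty]$ of a polynomial field $V$ as the least $\kappa$ such that, for almost every $X$,
\[
\tau(X,\exp(tV)X)\le\kappa t\quad\text{for all $t>0$ at which the flow is defined.}
\]
Thus $\kappa(F)\le1$, and $\kappa(\pm\partial_e)=0$ for $e\in I$.

Flows are local diffeomorphisms, so preimages of null sets under them are null. Hence a fixed composition $\Phi=\exp(t_mV_m)\circ\dots\circ\exp(t_1V_1)$ with all $t_i>0$ satisfies $\tau(X,\Phi X)\le\sum_it_i\kappa(V_i)$ for almost every $X$ in its domain. Call this sum the cost of $\Phi$. We obtain the following rule.
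\begin{quote}
Suppose that for each $t>0$ the map $\exp(tV)$ is, on its domain, the pointwise limit of a sequence of compositions whose costs have limit at most $\kappa t$. Then $\kappa(V)\le\kappa$.
\end{quote}
Indeed, the rational values of $t$ require us to discard only countably many null sets. Lower semicontinuity then handles both the limit and the irrational $t$.

We claim that $\cL_0=\{V:\kappa(V)=\kappa(-V)=0\}$ is saturated. We use the standard product formulas
\begin{align*}
\exp(t(V+W))&=\lim_{m\to\infty}\bigl(\exp(\tfrac tmV)\exp(\tfrac tmW)\bigr)^m,\\
\exp(t[V,W])&=\lim_{m\to\infty}\bigl(\exp(-sW)\exp(-sV)\exp(sW)\exp(sV)\bigr)^m,\qquad s=\sqrt{t/m},
\end{align*}
which hold wherever the left side is defined. They show that $\kappa$ is subadditive and that $\cL_0$ is closed under sums and brackets. A trajectory of $gV$ stays on a trajectory of $V$, which completes (L1).

For (L2), if $Vg=0$ and $g(X)\neq0$, then $\exp(tV)X=\exp\bigl((t/g(X))\,gV\bigr)X$. The condition $g(X)\ne0$ holds almost everywhere.

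In (L3) we have $\kappa(\tilde F)\le1$, and the flow of $V$ is defined for all times. Since $[V,[V,\tilde F]]=0$, the pullback of $\tilde F$ by $\exp(\lambda V)$ is $\tilde F+\lambda[V,\tilde F]$. Therefore
\[
\exp(\mp mV)\circ\exp(\tfrac tm\tilde F)\circ\exp(\pm mV)
=\exp\bigl(t(\pm[V,\tilde F]+\tfrac1m\tilde F)\bigr)\longrightarrow\exp(\pm t[V,\tilde F]).
\]
The left side has cost at most $t/m$, so $[V,\tilde F]\in\cL_0$. This proves the claim.

By hypothesis, $\cL_0$ now contains every constant field. Taking those with rational coefficients shows that, for almost every $X$, the set $\cA_T(X)$ is dense in $\cM$ for all $T>0$.

\emph{Step 2: the rank condition.}
Let $\mathfrak g$ be the Lie algebra generated by $F$ and the $\partial_e$, $e\in I$. Its $C^\infty(\Omega)$-span is closed under brackets and contains $F$. So the polynomial fields whose restrictions to $\Omega$ lie in this span form a saturated set. By hypothesis, $\mathfrak g$ spans the tangent space at every point of $\Omega$.

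\emph{Step 3: exact steering.}
We use Krener's theorem \cite{krener}, \cite[Ch.~3]{jur}. Suppose that a family of smooth vector fields generates a Lie algebra that spans every tangent space. The theorem says that the points reached from a given point by following these fields forward, with finitely many switches and total time at most $T$, form a set with nonempty interior for every $T>0$.

Apply it on $\Omega$ to the fields $F,\pm\partial_e$. The set $\cA_{T/3}(X_0)$ has interior, so by Step 1 it contains a state $X$ for which $\cA_{T/3}(X)$ is dense. Apply it again to $-F,\pm\partial_e$ at $X_1$. This gives a nonempty open set of states that can be taken exactly to $X_1$ within time $T/3$. That open set meets $\cA_{T/3}(X)$, and we concatenate the three strategies.
\end{proof}

Given a saturated set $\cL$, call a tie $ab$ \emph{held} if $\partial_{aa},\partial_{ab},\partial_{ba},\partial_{bb}\in\cL$. We record two tools. The first is
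\begin{equation}\label{first}
\partial_{ij}\in\cL\quad\Longrightarrow\quad[\partial_{ij},F]\in\cL .
\end{equation}
For $i\ne j$ this is (L3), since $F$ is affine in $x_{ij}$. For $i=j$, use (L3) with $\tilde F=F-r_{ii}x_{ii}^2\partial_{ii}$.

The second tool is a grading. If $\partial_{aa}\in\cL$, then $\cL$ contains
\[
D_a=[\partial_{aa},F]=\sum_jr_{aj}(x_{aj}\partial_{aj}+x_{ja}\partial_{ja}).
\]
Every monomial field is an eigenvector of $\ad D_a$, and we call the eigenvalue its \emph{$a$-weight}. For $j\ne a$, a factor $x_{aj}$ or $x_{ja}$ contributes $r_{aj}$, and a direction $\partial_{aj}$ or $\partial_{ja}$ contributes $-r_{aj}$. Applying interpolation polynomials in $\ad D_a$ shows that $\cL$ contains each $a$-weight component of each of its members.

\begin{lemma}\label{spread}
Let $\cL$ be saturated.
\begin{itemize}
\item[(i)] A tie $ij$ is held if $\partial_{ii},\partial_{ij},\partial_{ji}\in\cL$. If two ties of a triad are held, so is the third.
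\item[(ii)] Let $ab$ be held, and let $J$ be the set of $j\in N(a)\cap N(b)$ for which $aj$ is not held. If $J$ is nonempty, it contains a set of clones at $ab$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{first} and the identities
\[
[\partial_{ji},[\partial_{ij},F]]=r_{ii}\partial_{ii}+r_{jj}\partial_{jj},\qquad
[\partial_{kj},[\partial_{ik},F]]=r_{ij}\partial_{ij},
\]
valid for a tie $ij$ and a triad $ijk$ respectively.

We turn to (ii). From here on the indices $i,j,k$ run over agents other than $a$ and $b$. Recall that $x_{ij}=r_{ij}=0$ for distinct agents who are not tied. A bar denotes the exchange of $a$ and $b$ in a formula, and a prime denotes transposition. For $j\in J$ put
\[
E_j=x_{bj}\partial_{aj},\qquad \bar E_j=x_{aj}\partial_{bj},\qquad
E_j'=x_{jb}\partial_{ja},\qquad \bar E_j'=x_{ja}\partial_{jb}.
\]
Fields with different subscripts commute, and
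\begin{equation}\label{sl2}
H_j:=[E_j,\bar E_j]=x_{bj}\partial_{bj}-x_{aj}\partial_{aj},\qquad
[H_j,E_j]=2E_j,\qquad [H_j,\bar E_j]=-2\bar E_j .
\end{equation}
A subscript $K$ denotes summation over $j\in K$. Call $K\subseteq J$ \emph{good} if it is nonempty and uniform and $E_K,\bar E_K,E'_K,\bar E'_K\in\cL$.

\emph{Step 1: good sets exist.}
Call $aa,ab,ba,bb$ the \emph{block} entries. For a block entry $e$, let $A_e$ be $[\partial_e,F]$ with its components along the block deleted. Then $A_e\in\cL$ by \eqref{first} and (L1). In particular $\cL$ contains
\[
A_{ab}=\sum_j(r_{aj}x_{bj}\partial_{aj}+r_{bj}x_{ja}\partial_{jb}),
\]
where only common acquaintances contribute. By (i), the terms with $j\notin J$ lie in $\cL$. Hence $\sum_{j\in J}(r_{aj}E_j+r_{bj}\bar E_j')\in\cL$.

The $a$- and $b$-weights of $E_j$ are $(-r_{aj},r_{bj})$, and those of $\bar E_j'$ are $(r_{aj},-r_{bj})$. Let $K$ be a nonempty level set of the map $j\mapsto(r_{aj},r_{bj})$ on $J$. Separating by weights gives $E_K,\bar E_K'\in\cL$. The same argument for $A_{ba}$ gives $\bar E_K,E_K'\in\cL$. So $K$ is good.

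\emph{Step 2: quadratic fields.}
A term of $F$ whose direction is outside the block contains at most one block variable. The terms that contain one add up to $\sum_ex_eA_e\in\cL$. Deleting them, together with all terms directed along the block, leaves
\[
\tilde F=\sum_{i,j,k}r_{ij}x_{ik}x_{kj}\partial_{ij}
+\sum_{c\in\{a,b\}}\sum_{i,j}\bigl(r_{ij}x_{ic}x_{cj}\partial_{ij}
+r_{cj}x_{ci}x_{ij}\partial_{cj}+r_{ic}x_{ij}x_{jc}\partial_{ic}\bigr),
\]
and $\tilde F-F\in\cL$. Let $K$ be any good set, and let $q>0$ be the value of $r_{bj}$ on $K$. Differentiating gives $[E_K,\tilde F]=P+W$, where
\begin{align}
P&=\sum_i\sum_{j\in K}r_{ij}\,x_{ia}x_{bj}\,\partial_{ij},\nonumber\\
W&=\sum_{i\in K}\sum_jr_{aj}\,x_{bi}x_{ij}\,\partial_{aj}
-q\sum_i\sum_{j\in K}x_{bi}x_{ij}\,\partial_{aj}.\label{W}
\end{align}
No coefficient of $P$ or $W$ involves a variable $x_{aj}$, and neither field has a direction $\partial_{bj}$. So both commute with $E_K$, and (L3) gives $P+W\in\cL$. All terms of $P$ have positive $a$-weight and all terms of $W$ have negative $a$-weight. Hence $P,W\in\cL$.

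The assumptions that $ab$ is held and that $K$ is good are unchanged by bars and primes, and transposition preserves $F$. So each field derived in Steps 2--4 has barred and primed versions that also lie in $\cL$.

\emph{Step 3: a cubic field that distinguishes members of $K$.}
The set $\cL$ contains
\[
Q=[E_K,\bar P]=\sum_i\sum_{j\in K}r_{ij}\,x_{ib}x_{bj}\,\partial_{ij}
\qquad\text{and}\qquad
H_K'=\sum_{i\in K}(x_{ib}\partial_{ib}-x_{ia}\partial_{ia}).
\]
The bracket $[H_K',Q]$ is the part of $Q$ with $i\in K$. Subtracting it from $Q$ gives
\[
U=\sum_{i\notin K}\sum_{j\in K}r_{ij}\,x_{ib}x_{bj}\,\partial_{ij}\in\cL .
\]
The field $W$ annihilates the coefficients of $U$. The field $U$ annihilates the coefficients of the first sum in \eqref{W}, because $i\in K$ there. Only the second sum contributes to the bracket, and we obtain
\[
Z:=-\frac1q[U,W]=\sum_{j\in K}\beta_jE_j\in\cL,\qquad
\beta_j=\sum_{i\notin K}r_{ij}\,x_{bi}x_{ib}.
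\]
Note that $\beta_j+\bar\beta_j$ is the polynomial $\gamma_j$ of \eqref{gamma}. The polynomials $\beta_j$ and $\bar\beta_j$ are unchanged by transposition, and they are annihilated by $E_l,\bar E_l,E_l',\bar E_l'$ for all $l\in K$. Therefore
\[
H:=[Z,\bar E_K]+[E_K,\bar Z]=\sum_{j\in K}\gamma_jH_j\in\cL .
\]

\emph{Step 4: refinement.}
Now let $K$ be a minimal good set. Fix $j\in K$, and put
\[
K_0=\{l\in K:\gamma_l=\gamma_j\},\qquad g=\prod_{l\in K\setminus K_0}(\gamma_j-\gamma_l).
\]
By \eqref{sl2},
\[
\prod_{l\in K\setminus K_0}\bigl(\tfrac12\ad H-\gamma_l\bigr)E_K=gE_{K_0},\qquad
\prod_{l\in K\setminus K_0}\bigl(-\tfrac12\ad H-\gamma_l\bigr)\bar E_K=g\bar E_{K_0}.
\]
These fields and their primed versions lie in $\cL$. The polynomial $g$ has no zero in $\Omega$ and is annihilated by $E_{K_0},\bar E_{K_0},E'_{K_0},\bar E'_{K_0}$. By (L2) the set $K_0$ is good, so $K_0=K$.

Thus $K$ is either a set of clones or the singleton $\{j\}$. In the second case $x_{bj}\partial_{aj}$ and $x_{jb}\partial_{ja}$ lie in $\cL$, and (L2) gives $\partial_{aj},\partial_{ja}\in\cL$. Then $aj$ is held by (i), which contradicts $j\in J$.
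\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$(a)\Rightarrow(b)$. Let $\cL$ be a saturated set that contains $\partial_{11}$ and $\partial_{1c},\partial_{c1}$ for $c\in C$. By Lemma \ref{spread}(i) the ties $1c$ are held, and hence so is every tie inside $S$.

Let $ab$ be any held tie. If the set $J$ in Lemma \ref{spread}(ii) were nonempty, it would contain a set of clones, and hence an agent $j$ with $a,j\in S$. Then $aj$ would be held, a contradiction. So the held ties form a closed set, and by (a) every tie is held. Every agent lies on a tie, so $\cL$ contains all coordinate fields. Lemma \ref{steer} gives (b).

$(b)\Rightarrow(c)$. Almost every mutual state is in $\Omega$. In particular, for each $v^*$ the set $\Omega$ contains a mutual state with factions $v^*$.

$(c)\Rightarrow(a)$. The ties outside the reach form a closed set, and none of them is perturbed. Suppose that this set contains a tie $ij$. Start from any mutual state in which all ties are positive; these states form an open set of mutual states. By Lemma \ref{signs}, $x_{ij}$ stays positive under every strategy. So $i$ and $j$ cannot be put in different factions.
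\end{proof}

\subsection{Influence Through One's Own Opinions}
The perturbations above, like those of \cite{ss}, alter a contact's opinion of the agent. When rates vary from tie to tie, this is unnecessary and no graph has to be excluded. Call $G$ \emph{triad-connected} if its only nonempty closed set of ties is the set of all ties.

\begin{theorem}\label{own}
Suppose that the ties at each agent have pairwise distinct rates. Let agent $1$ perturb only $x_{11}$ and its opinion $x_{12}$ of one acquaintance. It can take every state with nonzero levels on all ties to every other such state, in arbitrarily short time, if and only if $G$ is triad-connected.
\end{theorem}

\begin{proof}
If $G$ is not triad-connected, some nonempty closed set omits the tie $12$, and Lemma \ref{signs} rules out such control.

Suppose that $G$ is triad-connected. No uniform set has two members. So there are no clones, and $\Omega$ is the set of states with nonzero levels on all ties. Let $\cL$ be a saturated set containing $\partial_{11}$ and $\partial_{12}$. Whenever $\partial_{1c}\in\cL$ with $c\ne1$, we may delete the components along $\partial_{11}$ and $\partial_{1c}$ from $[\partial_{1c},F]$. This leaves
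\[
r_{cc}\,x_{c1}\partial_{cc}+\sum_{k\in N(1)\cap N(c)}\bigl(r_{1k}\,x_{ck}\partial_{1k}+r_{kc}\,x_{k1}\partial_{kc}\bigr)\in\cL .
\]
The $1$-weights of the terms are $r_{1c}$, $-r_{1k}$ and $r_{1k}$, and these are all different. By weight separation and (L2), we get $\partial_{cc},\partial_{1k},\partial_{kc}\in\cL$ for every triad $1ck$.

Since $n\ge3$, the tie $12$ lies in a triad $12j$. Apply the last conclusion with $(c,k)=(2,j)$ and then with $(c,k)=(j,2)$. It follows that $2j$ is held. By Lemma \ref{spread} every tie is held, and Lemma \ref{steer} completes the proof.
\end{proof}

\subsection{Limits of Influence}
The hypothesis on clones cannot be deleted from Theorem \ref{main}. Take equal rates and a tie $ab$. Let $j$ and $l$ be two agents whose only acquaintances are $a$ and $b$, with $1\notin\{a,b,j,l\}$. Then
\[
Y=\begin{pmatrix}x_{aj}&x_{al}\\x_{bj}&x_{bl}\end{pmatrix}
\quad\text{satisfies}\quad
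\dot Y=\begin{pmatrix}x_{aa}&x_{ab}\\x_{ba}&x_{bb}\end{pmatrix}Y
+Y\begin{pmatrix}x_{jj}&0\\0&x_{ll}\end{pmatrix}.
\]
The sign of $\det Y$ is therefore conserved, and (b) fails even if $G$ is triad-connected.

The passage through non-mutual states cannot be avoided in general either. The next result shows that, for an open set of rates, an agent who keeps its ties mutual may be unable to separate two friends whom it does not know. Let $\delta$ be the maximum degree of $G$, let $r$ be the largest rate of a tie, and let $y_j$ be column $j$ of $X$ without its diagonal entry.

\begin{proposition}\label{mutual}
Suppose that $r_{ii}\ge4(\delta+1)r$ for all $i$. Let $jl$ be a tie with $j,l\notin N(1)\cup\{1\}$. Suppose that the initial state is mutual, has positive diagonal, and satisfies $x_{jj}x_{jl}>\|y_j\|\,\|y_l\|$. Then $x_{jl}$ stays positive under every strategy made of symmetric perturbations.
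\end{proposition}

\begin{proof}
Put $s=4(\delta+1)r$. Consider a strategy of duration $T>0$, and let $\rho_i$ be the Euclidean norm of row $i$. For $i\ne1$, symmetry gives $\dot x_{ii}=r_{ii}\rho_i^2\ge r_{ii}x_{ii}^2$. There is no blow-up on $[0,T]$, so $r_{ii}x_{ii}(t)\le1/(T-t)$. In particular $T\le1/(s\,x_{jj}(0))$.

Write $\ell=\log\frac{T}{T-t}$. Integration by parts gives
\[
r_{ii}\int_0^t(T-u)\rho_i^2\,du\le(T-t)x_{ii}(t)+\int_0^tx_{ii}\,du\le\frac{1+\ell}{r_{ii}}.
\]
By the Cauchy--Schwarz inequality, $\int_0^t\rho_i\,du\le(1+\ell)/s$.

The vector $y_j$ is never perturbed, and $\|\dot y_j\|\le r\|y_j\|\sum_{i\in N(j)\cup\{j\}}\rho_i$. Agent $1$ does not occur in this sum. Hence $\|y_j(t)\|\le\|y_j(0)\|e^{(1+\ell)/4}$, and the same bound holds for $y_l$. While $x_{jl}>0$ we have $\dot x_{jl}\ge-r\|y_j\|\,\|y_l\|$. So the total decrease of $x_{jl}$ is at most
\[
2\sqrt e\,rT\,\|y_j(0)\|\,\|y_l(0)\|\le\frac{\|y_j(0)\|\,\|y_l(0)\|}{x_{jj}(0)}<x_{jl}(0).\qedhere
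\]
\end{proof}

\section{Illustrative Examples}
Both examples allow arbitrary rates, including the equal rates of \cite{ss}.

First let $G$ be a finite triad-connected induced subgraph of the triangular lattice, with at least three triads. A tie $ab$ has at most two common acquaintances. If it has two, $j$ and $l$, then a further triad is attached to an outer side of the rhombus $ajbl$. The new vertex of that triad knows $a$ or $b$, and it knows exactly one of $j,l$. So there are no clones. By Theorem \ref{main}, any agent controls the entire network through any one tie, however large the diameter, although nobody has more than six acquaintances.

Next let $G$ be the random graph $G(n,p)$, in which each pair is tied independently with probability $p$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\begin{theorem}\label{random}
Let $n^{-3/4}\le p\le1/2$, and write
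\[
np^2=\tfrac32\log n+\tfrac12\log\log n+c_n .
\]
\begin{itemize}
\item[(i)] If $c_n\to+\infty$, then with high probability statements (b) and (c) of Theorem \ref{main} hold for every active agent, every single contact and every choice of rates.
\item[(ii)] If $c_n\to-\infty$, then with high probability (b) and (c) fail for agent $1$, for every set of contacts and every choice of rates.
\end{itemize}
\end{theorem}

\begin{proof}
In this range $G$ is connected with high probability. We use \cite[Lemmas 2.1 and 2.2]{kahle} with $k=1$. They state that with high probability every tie lies in a triad in case (i), and that some tie lies in no triad in case (ii).

In case (ii), choose such a tie uniformly at random. By symmetry it contains agent $1$ with probability $2/n$. Otherwise it is outside the reach, so (a), (b) and (c) all fail.

In case (i) we first exclude clones. Suppose that $j$ and $l$ belong to a set of clones at $ab$, for some choice of rates. Then no fifth agent knows exactly one of $a,b$ and exactly one of $j,l$. The probability that any four agents have this property is at most
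\[
n^4\bigl(1-4p^2(1-p)^2\bigr)^{n-4}\le n^{-2+o(1)}.
\]
Here we used that $p(1-p)$ increases on $[0,1/2]$ and that $np^2\ge\frac32\log n$.

It remains to show that $G$ is triad-connected. Since $G$ is connected, it suffices that every neighborhood $N(v)$ induce a connected graph. The threshold for this property is due to Erd\H os, Palmer and Robinson \cite{epr}; we include the short estimate that we need.

With high probability all degrees are at least $0.9np$. Condition on a neighborhood $N(v)$ of such a size $m$, and put $u=mp\ge1.35\log n$. The graph induced on $N(v)$ is $G(m,p)$. By counting spanning trees, its expected number of components of size $s$ is at most
\[
\binom ms s^{s-2}p^{s-1}e^{-ps(m-s)}\le\sqrt n\,\bigl(eu\,e^{-u(1-s/m)}\bigr)^s .
\]
For $s=2$ this is $o(1/n)$. For $3\le s\le m/2$ and large $n$ it is at most $n^{1/2-0.6s}$, and these terms sum to $O(n^{-1.3})$. A union bound over $v$ excludes all such components. A component of size one would be a tie in no triad. So with high probability every neighborhood is connected, and Theorem \ref{main} applies.
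\end{proof}

Just above the threshold, an agent knows only about $\sqrt{1.5\,n\log n}$ of the others. With three inputs it nevertheless sets all of the roughly $n^{3/2}\sqrt{1.5\log n}$ friendliness levels.

\section{Conclusions}
The power of a single agent found in \cite{ss} does not depend on that agent knowing everyone. In a network without clones, repeated non-mutual perturbations of one self-confidence and one tie give exact control between generic states if and only if the network is triad-connected. With distinct rates at each agent, two of the agent's own opinions suffice and no graph is excluded. In random networks, control sets in at the threshold where every tie comes to lie in a triad.

Several questions remain open. Our strategies are limits of nested sequences of large perturbations, and we have no estimate of their size. Such an estimate would extend the influence index of \cite{ss} to incomplete networks. We have not classified the networks that do contain clones. For strictly mutual perturbations, Proposition \ref{mutual} shows that triad-connectedness is not enough in general, and we do not know the criterion at equal rates. Finally, our argument uses unbounded friendliness levels, and it would be useful to know what survives in the bounded model of \cite{kgg}.

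\end{document}
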